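# How Many PGD Steps Does It Take to Stop Leaking the Label?

Claude

*Autonomous unpublished manuscript*

## Abstract

In its most extreme form, Catastrophic Overfitting (CO) produces a classifier that reads the label off the attack, and so is correct on attacked inputs even when the labels are random. A recent analysis of the classifier $\sin(\theta x)$ suggests a remedy: cap the frequency at $B$, and use a number $S$ of Projected Gradient Descent (PGD) steps proportional to $B\epsilon$, where $\epsilon$ is the adversarial budget. We ask whether this remedy survives when sinusoids are added together, and find three different laws. In one dimension, perfect accuracy on random labels is possible exactly when $\epsilon\ge 3\pi S/(2B)$. If any fixed error rate below one half is tolerated, the threshold falls to $\Theta(\sqrt S/B)$. In every fixed dimension $d\ge2$, it falls to $\Theta(\log S/B)$, with or without random initialization. Hence a number of steps exponential in $B\epsilon$ is necessary and sufficient to stop the leak. As a by-product, a single data-independent sum of $O(\log S)$ sinusoids presents CO against randomly initialized PGD on every binary dataset.

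## 1 Introduction

Adversarial Training (AT) fits a classifier to inputs perturbed by PGD (Madry et al., 2018). With a cheap attack, it can end in CO: the classifier resists the training attack and has no true robustness (Wong et al., 2020). He et al. (2023) found that such a classifier can reach 90% accuracy on attacked CIFAR10 images whose labels were *drawn at random*. The attack depends on the label, and the classifier has learned to decode it.

*A Mechanistic View of Catastrophic Overfitting*, cited below as MV, studies CO through the model $\sin(\theta x)$. It constructs CO solutions at $\epsilon=2\pi S/\theta$ and observes that a cap $|\theta|\le B$ removes them when $\epsilon<2\pi S/B$ (MV, Thm 4.1 and Cor 4.3). As its authors note, this excludes only one family of solutions. The cap makes equal sense for a sum of sinusoids, that is, a two-layer network with sine activations and bounded first-layer weights. This raises two questions:

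> **Q1:** *Under a frequency cap, at which budget can some classifier decode the label from $S$-step PGD?*

> **Q2:** *Does that budget still grow linearly with $S$?*

Table 1 answers **Q1**. The answer to **Q2** is negative as soon as the classifier may err on a small fraction of the inputs.

**Table 1: Smallest budget at which the label can leak.** The error rate $\beta\in(0,1/2)$ and the dimension $d$ are fixed.

| Dimension | Accuracy on random labels | Smallest budget | Steps needed to prevent it |
|---|---|---|---|
| $d=1$ | $1$ | $3\pi S/(2B)$ | more than $2B\epsilon/(3\pi)$ |
| $d=1$ | $1-\beta$ | $\Theta(\sqrt S/B)$ | $\Theta((B\epsilon)^2)$ |
| $d\ge2$ | $1-\beta$ | $\Theta(\log S/B)$ | $\exp(\Theta(B\epsilon))$ |

Sec. 2 gives the setting and earlier work. Secs. 3, 4 and 5 treat the three rows of Table 1, and Sec. 6 concludes. The appendix contains the proofs.

**Notation:** $D^kf$ is the tensor of $k$-th derivatives, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\log^+=\max\{\log,0\}$ and $\operatorname{sign}(0)=0$. Constants $C$ are absolute, and constants $C_\beta$ depend only on $\beta$.

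## 2 Background

### 2.1 PGD on sums of sinusoids

Let $\mathcal F_B$ be the set of finite sums

$$f(x)=\sum_k c_k\sin(\langle\omega_k,x\rangle+b_k),\qquad x\in\mathbb R^d,\quad \|\omega_k\|_1\le B,$$

whose frequencies lie in $(2\pi/L)\mathbb Z^d$ for some $L>0$. The period $L$, the number of terms and the coefficients are unrestricted. We call $x$ *uniform* if it is uniform on $[0,L)^d$.

Labels are $y\in\{\pm1\}$, and the loss is $\log(1+e^{-yf(x)})$. As in MV, PGD uses the step size $\alpha=\epsilon/S$:

$$x_0=x+\delta_0,\qquad x_{s+1}=\Pi\big(x_s-y\,\alpha\operatorname{sign}\nabla f(x_s)\big).\tag{1}$$

Here $\delta_0$ is uniform on $[-\sigma,\sigma]^d$, and $\Pi$ clips to the $\ell_\infty$ ball of radius $\epsilon$ around $x$. We write $x_S^y$ for the output. Unless stated otherwise $\sigma=0$, in which case clipping never occurs.

A classifier presents *$(\beta,\eta)$-CO* if its PGD accuracy is at least $1-\beta$ and its robust accuracy is at most $\eta$ (MV, Def 2.1).

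### 2.2 Label leaking

**Definition 2.1** (Leaking budget). Let $x$ be uniform and let $y$ be an independent fair sign. The random-label accuracy and the leaking budget are

$$\mathrm{RL}(f)=\mathbb P\big(yf(x_S^y)>0\big),\qquad \epsilon_{\rm leak}(\beta)=\inf\{\epsilon:\ \mathrm{RL}(f)\ge1-\beta\text{ for some }f\in\mathcal F_B\}.$$

Dilating the input shows that accuracy $1-\beta$ is attainable at every budget above $\epsilon_{\rm leak}(\beta)$. Against an exact attack, no classifier exceeds accuracy $1/2$ on random labels.

Following Lin et al. (2023), we call an attack *abnormal* if it lowers the loss, i.e., $yf(x_S^y)>yf(x_0)$. For uniform $x$, let $\mathrm{Abn}(f)$ be the probability that this happens for at least one label, both attacks starting from the same $x_0$. If neither attack is abnormal, then $f(x_S^{+})\le f(x_S^{-})$, so at most one label is classified correctly. Therefore

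$$\mathrm{RL}(f)\le\tfrac12+\tfrac12\mathrm{Abn}(f).\tag{2}$$

Bounds on $\mathrm{Abn}$ also apply to informative labels. If $\sigma=0$ and the inputs modulo $L$ have at most $\rho$ times the uniform density, then PGD accuracy exceeds clean accuracy by at most $\rho\,\mathrm{Abn}(f)$.

### 2.3 Current explanations

**Leaking and CO:** Kurakin et al. (2017) identified label leaking, and He et al. (2023) tied it to CO through the random-label test. Zhang et al. (2022) show that adversarial noise is linearly separable for nearly random networks. Recent accounts describe CO as overfitting to the step size (Teymourian et al., 2026), as a backdoor (Zhao et al., 2026), or as weight drift (Pan, 2026). To our knowledge, no earlier work determines how many steps rule out leaking for a whole function class.

**CO with many steps:** The closest results are those of MV. Besides the sinusoid, MV (Thm 5.3) constructs CO solutions against randomly initialized PGD. That construction needs a well separated dataset and uses one component per sample.

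**Borrowed tools:** Our constructions use superoscillation, the ability of a band-limited function to vary quickly where it is relatively small (Berry, 1994). Lemma A.1 is a variant of classical estimates for logarithmic derivatives (Macintyre & Fuchs, 1940). Lemma A.2 draws on the chaining of such estimates by Nazarov (1993) and on the "good intervals" of Kovrijkine (2001). The square root in Sec. 4 has the same origin as the fact that positive quadrature of degree $n$ needs order $n^2$ equispaced nodes (Wilson, 1970).

## 3 The exact threshold for perfect leaking

The model of MV contains a solution that ignores the data. Take $f(x)=\sin(\theta x)$ with $\theta\alpha=3\pi/2$. For either label and any $z$ with $f'(z)\neq0$,

$$y\,f\big(z-y\,\alpha\operatorname{sign}f'(z)\big)=|\cos(\theta z)|>0.\tag{3}$$

The last PGD step thus lands in the correct class. The robust accuracy is zero, since every $\epsilon$-ball contains a full period. No sum of sinusoids achieves perfect leaking with lower frequencies.

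**Theorem 3.1** (Linear law). *Let $d=1$ and $S\ge1$. There is $f\in\mathcal F_B$ with $\mathrm{RL}(f)=1$ if and only if $B\epsilon\ge3\pi S/2$.*

The proof shows that a perfect decoder needs three critical points in every two consecutive steps.

## 4 Almost perfect leaking in one dimension

Thm 3.1 relies on the few inputs that start next to a turning point of the attack. A classifier that gives up on a few inputs escapes this argument. The following bound takes its place.

**Theorem 4.1** (Abnormal attacks in one dimension). *Let $d=1$ and $S\ge1$. Every $f\in\mathcal F_B$ satisfies $\mathrm{Abn}(f)\le CB\epsilon/\sqrt S$.*

**Theorem 4.2** (Leaking with frequencies of order $\sqrt S$). *Let $d=1$ and $\beta\in(0,1/2)$. If $B\epsilon\ge C_\beta\sqrt S$, some $f\in\mathcal F_B$ has $\mathrm{RL}(f)\ge1-\beta$ and takes both signs in every $\epsilon$-ball.*

This classifier consists of long slopes. Each ends with a cliff, narrower than one step, that undoes the whole slope, and most trajectories step over it. A polynomial of degree $n$ resolves details of size $1/n^2$ near the end of an interval, so frequencies of order $\sqrt S$ suffice. Together with Eq. (2), the two theorems give the second law.

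**Corollary 4.3** (Square-root law). *For $d=1$ and fixed $\beta\in(0,1/2)$, $\epsilon_{\rm leak}(\beta)=\Theta(\sqrt S/B)$.*

## 5 The influence of a second dimension

### 5.1 A model with $O(\log S)$ sinusoids

With two coordinates $(u,v)$, the attack can be made to carry the input to the cliff. We use

$$f(u,v)=h(u)+\cos v+M_1(u)\,p_1\!\Big(\frac{\sin v}{\alpha}\Big)+M_2(u)\,p_2\!\Big(\frac{\sin v}{\alpha}\Big).\tag{4}$$

Ascent on $\cos v$ brings the iterate within one step of the ridge $v=0$, and $h$ moves it along that ridge. The polynomials $p_1,p_2$ draw a landscape at the scale of one step. The gate $M_1$ raises a cliff next to the iterate, and the gate $M_2$ pushes the iterate over it.

The degrees of $p_1,p_2$ do not depend on $S$, so these terms are only polynomially large away from the ridge. Gates of degree $O(\log S)$ can therefore hide them at most starting points.

**Theorem 5.1** (Leaking with frequencies of order $\log S$). *Let $d\ge2$, $\beta\in(0,1/2)$, $S\ge C_\beta$ and $B\epsilon\ge C_\beta\log S$. There is $f\in\mathcal F_B$ with at most $C_\beta\log S$ terms that takes both signs in every $\epsilon$-ball and satisfies*

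$$\mathbb P\big(f(x_S^{+})\ge1\ \text{ and }\ f(x_S^{-})\le-1\big)\ge1-\beta$$

*in both of the following settings: (a) $\sigma=0$ and $x$ is uniform; (b) $\sigma=\epsilon$ and $x$ is any fixed point.*

**Corollary 5.2** (One CO solution for all datasets). *For $\sigma=\epsilon$, this $f$ has expected PGD accuracy at least $1-\beta$ and robust accuracy zero on every binary dataset in $\mathbb R^d$.*

No separation is needed, and the same input may even appear with both labels.

*Remark* (Loss and several classes). For $b>0$, the classifier $b\tanh f$ has the same PGD trajectories as $f$. Its expected PGD loss is at most $e^{-b/2}+\beta(b+1)$, which tends to zero with $\beta$ if $b=\beta^{-1/2}$.

For $o$ classes and $d\ge2o$, let each logit be a copy of $f$ on its own pair of coordinates. Cross-entropy PGD then descends on the pair of the true class and ascends on all others. The expected PGD accuracy is at least $1-o\beta$.

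### 5.2 A matching bound in every dimension

**Theorem 5.3** (Abnormal attacks in any dimension). *For all $d,S\ge1$ and $f\in\mathcal F_B$,*

$$\mathrm{Abn}(f)\le\frac{C\sqrt d\,B\epsilon}{\log(1+S/\sqrt d)}.$$

*For $\sigma=\epsilon$, the same bound holds with the additional term $Cd^{5/4}/\sqrt S$.*

No assumption on the margin, the width or the coefficients is required. With Eq. (2) and Thm 5.1, we obtain the third law.

**Corollary 5.4** (Logarithmic law). *Fix $d\ge2$ and $\beta\in(0,1/2)$. For both $\sigma=0$ and $\sigma=\epsilon$, $\epsilon_{\rm leak}(\beta)=\Theta(\log S/B)$ as $S\to\infty$.*

## 6 Conclusions

A frequency cap combined with enough PGD steps does prevent label leaking. However, the linear cost suggested by a single sinusoid is too optimistic. Once a small error rate is tolerated, the cost is quadratic in $B\epsilon$ in one dimension and exponential in every higher dimension.

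**Limitations and future work:** Our results describe which solutions exist. They do not show that training finds them, and we ran no experiments. The upper bounds exclude leaking but not every form of CO, since PGD can also stall at a local maximum.

Our constructions have margins that are small relative to $\|f\|_\infty$. This is unavoidable: by Bernstein's inequality and Taylor's theorem, the attack raises $yf$ by at most $(B\epsilon)^2\|f\|_\infty/(2S)$. We have not determined the sharp dependence on $d$ and $\beta$, the threshold for perfect leaking when $d\ge2$, or the effect of variable step sizes.

## References

- *A Mechanistic View of Catastrophic Overfitting* (MV). Manuscript.
- M. Berry. Faster than Fourier. In *Quantum Coherence and Reality*, 1994.
- Z. He, T. Li, S. Chen, X. Huang. Investigating catastrophic overfitting in fast adversarial training: a self-fitting perspective. arXiv:2302.11963, 2023.
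- E. Hille, G. Szegő, J. Tamarkin. On some generalizations of a theorem of A. Markoff. *Duke Math. J.*, 1937.
- O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. AMS*, 2001.
- A. Kurakin, I. Goodfellow, S. Bengio. Adversarial machine learning at scale. *ICLR*, 2017.
- R. Lin, C. Yu, T. Liu. Eliminating catastrophic overfitting via abnormal adversarial examples regularization. *NeurIPS*, 2023.
- A. Macintyre, W. Fuchs. Inequalities for the logarithmic derivatives of a polynomial. *J. London Math. Soc.*, 1940.
- A. Madry et al. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.
- C. Pan. Catastrophic overfitting is weight drift the training loss cannot see. arXiv:2611.06082, 2026.
- M. Teymourian et al. SORA: free second-order attacks in fast adversarial training. arXiv:2606.00738, 2026.
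- M. Wilson. Necessary and sufficient conditions for equidistant quadrature formula. *SIAM J. Numer. Anal.*, 1970.
- E. Wong, L. Rice, J. Z. Kolter. Fast is better than free. *ICLR*, 2020.
- H. Zhang et al. Adversarial noises are linearly separable for (nearly) random neural networks. arXiv:2206.04316, 2022.
- M. Zhao et al. Unveiling the backdoor mechanism hidden behind catastrophic overfitting in fast adversarial training. arXiv:2604.24350, 2026.

## Contents of the appendix

Sec. A collects the analytic tools, and Sec. B proves the theorems.

## A Auxiliary results

We use three classical facts.

- **Markov's inequality in $L^1$** (Hille et al., 1937). There is an absolute $A\ge1$ such that $\int_0^1|p'|\le An^2\int_0^1|p|$ for every polynomial $p$ of degree at most $n$.
- **Chebyshev's growth bound.** A polynomial of degree at most $n$ that is bounded by 1 on $[0,1]$ is bounded by $T_n(3)\le6^n$ on $[-1,1]$. Here $T_n$ is the Chebyshev polynomial.
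- **The de la Vallée Poussin kernel.** Let $V_n(s)=c_n\cos^{2n}(s/2)$ have integral 1 over a period. It is a nonnegative trigonometric polynomial of degree $n$, and $c_n\le n$. Hence it is exponentially small in $n$ at any fixed distance from $2\pi\mathbb Z$.

**Lemma A.1** (Logarithmic derivatives). *Let $G\not\equiv0$ be a vector of functions in $\mathcal F_B$ with a common period. For uniform $x$ and $\lambda>0$,*

$$\mathbb E\log^+\frac{\|DG(x)\|}{\lambda\|G(x)\|}\le\frac{22B}{\lambda}.$$

*Proof.* First let $g$ be a real trigonometric polynomial of degree $n$ and period $2\pi$. With $z=e^{it}$, factor $g(t)=cz^{-n}\prod_{j=1}^{2n}(z-\zeta_j)$. Then $g'/g=i(\overline{F_2}-F_1)$, where

$$F_1(z)=\frac12\sum_{|\zeta_j|\ge1}\frac{\zeta_j+z}{\zeta_j-z},\qquad F_2(z)=\frac12\sum_{|\zeta_j|<1}\frac{1+\bar\zeta_jz}{1-\bar\zeta_jz}.$$

Both functions are analytic with nonnegative real part in the open unit disc, and $F_1(0)+F_2(0)=n$. Thus $1+2F_j/\lambda$ has no zeros or poles there, and its modulus is at least $\max\{1,2|F_j|/\lambda\}$. Jensen's formula gives

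$$\mathbb E\log^+\frac{|g'|}{\lambda|g|}\le\sum_{j=1}^2\mathbb E\log\Big|1+\frac{2F_j}\lambda\Big|=\sum_{j=1}^2\log\Big(1+\frac{2F_j(0)}\lambda\Big)\le\frac{2n}\lambda.$$

By rescaling, the bound is $2B/\lambda$ for any period when the frequencies are at most $B$.

Next let $G$ be a vector function of one variable, and let $g=\langle\xi,G\rangle$ with $\xi$ standard Gaussian. Wherever $G$ and $G'$ are nonzero, $\mathbb E_\xi\log|g'/g|=\log(\|G'\|/\|G\|)$. By convexity of the positive part, the bound $2B/\lambda$ passes to $G$.

Finally, for $v\in\{\pm1\}^d$, the function $t\mapsto G(x+tv)$ is periodic with frequencies at most $B$. Averaging over $x$, the bound $2B/\lambda$ holds with $(DG)v$ in place of $DG$. For uniform $v$ we have $\mathbb E\|(DG)v\|^2=\|DG\|^2$ and $\mathbb E\|(DG)v\|^4\le3\|DG\|^4$. By the Paley–Zygmund inequality, $\|(DG)v\|\ge\|DG\|/2$ with probability at least $3/16$. The expectation in the lemma is therefore at most $\frac{16}3\cdot\frac{4B}\lambda$. $\square$

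**Lemma A.2** (Cauchy estimates at most points). *Let $f\in\mathcal F_B$ be nonconstant, let $x$ be uniform, and put $N_k=\|D^kf(x)\|$. Let $R>0$ and let $K\ge1$ be an integer. Except with probability $CBR/K$, we have $N_1>0$ and*

$$N_{k+1}\le e^{2K}\,k!\,R^{-k}N_1\qquad\text{for all }k\ge1.$$

*Proof.* Each $D^kf$ is analytic and not identically zero, so almost surely all $N_k$ are positive. For $J\in\{K,2K,4K,\dots\}$, set

$$\lambda_J=\frac J{e^4R},\qquad Z_J=\sum_{j=1}^J\log^+\frac{N_{j+1}}{\lambda_JN_j}.$$

Lemma A.1, applied to $G=D^jf$, gives $\mathbb EZ_J\le22e^4BR$. By a union bound, $Z_J\le J$ for all these $J$, except with probability $44e^4BR/K$.

Given $k$, take the smallest such $J\ge k$, so that $J\le K+2k$. Since $J^k\le k!\,e^J$,

$$N_{k+1}/N_1\le e^J\lambda_J^k\le e^{2J-4k}k!\,R^{-k}\le e^{2K}k!\,R^{-k}.\qquad\square$$

## B Proofs

### Proof of Thm 3.1

Sufficiency follows from Eq. (3) with $z=x_{S-1}$. For necessity, suppose $\mathrm{RL}(f)=1$, so that $f$ takes both signs. Call $x$ *generic* if, at every point of $x+\alpha\mathbb Z$, both $f$ and $f'$ are nonzero and both labels are classified correctly after the attack. Almost every $x$ is generic.

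*i) Sign changes of $f'$.* Let $x$ be generic with $f'(x)>0>f'(x+\alpha)$. Ascent exchanges these two points, so each is an output of the attack with label $-1$. Hence $f$ is negative at both. Descent treats the opposite signs. We obtain

$$f'(x)f'(x+\alpha)<0\ \Longrightarrow\ \operatorname{sign}f(x)=\operatorname{sign}f(x+\alpha)=\operatorname{sign}f'(x+\alpha).\tag{5}$$

*ii) Every interval $[a,a+\alpha]$ contains a zero of $f'$.* Suppose not. The property $\mathrm{RL}=1$ is invariant under $f\mapsto-f$ and $x\mapsto-x$, so we may assume $f'>0$ on the interval. We may also assume $f(a+\alpha)>0$: otherwise $f(a)<0$, and we pass to $-f(-x)$.

Let $z$ be the first zero of $f$ after $a+\alpha$, and choose a generic $w\in(a+\alpha,z)$ with $f'(w)<0$. Let $w'$ be the first of $w-\alpha,w-2\alpha,\dots$ at which $f'>0$. This sequence meets $[a,a+\alpha]$, so $w'\ge a$. Eq. (5) gives $f(w'+\alpha)<0$. But $w'+\alpha\in[a+\alpha,z)$, where $f$ is positive, a contradiction.

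*iii) Counting.* For generic $x$, let $\nu(x)\ge1$ count the zeros of $f'$ in $(x,x+\alpha)$ with multiplicity. If $\nu(x)=1$, then Eq. (5) shows that $ff'$ is negative at $x$ and positive at $x+\alpha$. This cannot happen on two consecutive intervals, so $\nu(x)+\nu(x+\alpha)\ge3$. Since $f'$ has at most $BL/\pi$ zeros per period, averaging gives $3/2\le\mathbb E\nu\le\alpha B/\pi$. $\square$

### Proof of Thm 4.1

We may assume that $f$ is nonconstant and that $f'\ne0$ on $x+\alpha\mathbb Z$. Put $\rho=1/(64Ae^2)$. For every power of two $M\le S$, apply Lemma A.2 with

$$K_M=\big\lceil\sqrt{M/(4A)}\,\big\rceil,\qquad R_M=2M\alpha/\rho.$$

The total exceptional probability is at most $CB\alpha\sum_M\sqrt M\le CB\epsilon/\sqrt S$. We show that outside this event neither attack is abnormal.

Fix $y$. The attack moves in one direction $\tau\in\{\pm1\}$ until $f'$ changes sign, and then alternates between the last two points. So $x_S=x+\tau m\alpha$ for some $0\le m\le S$, and $f'$ has the same sign at all points $x+\tau j\alpha$ with $0\le j<m$. The case $m=0$ is not abnormal.

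For $m\ge1$, define $g(t)=f'(x+\tau m\alpha t)/f'(x)$. Then $g(0)=1$, $g(j/m)>0$ for $0\le j<m$, and

$$yf(x)-yf(x_S)=m\alpha|f'(x)|\int_0^1g.$$

It remains to show that this integral is positive.

Choose $M\le m<2M$ and let $K=K_M$. The $k$-th Taylor coefficient of $g$ is at most $e^{2K}\rho^k$ in absolute value. Hence the Taylor polynomial of degree $K-1$ approximates $g$ on $[0,1]$ within $\eta=2(64A)^{-K}$. Let $p$ be that polynomial plus $\eta$, so that $g\le p\le g+2\eta$.

Since $p(j/m)>0$, the negative part $p^-$ on $[j/m,(j+1)/m]$ is at most the integral of $|p'|$ over that interval. With all integrals over $[0,1]$,

$$\int p^-\le\frac1m\int|p'|\le\frac{A(K-1)^2}m\int|p|\le\frac14\int|p|.$$

Thus $\int p\ge\frac12\int|p|$. Moreover $1\le p(0)\le\int|p|+\int|p'|\le AK^2\int|p|$. We conclude that

$$\int g\ge\frac1{2AK^2}-4(64A)^{-K}>0.\qquad\square$$

### Proof of Thm 4.2

Bounded $S$ is covered by Eq. (3) after enlarging $C_\beta$, so let $S$ be large. By rescaling, take $\epsilon=\pi$ and $\alpha=\pi/S$. We first build a classifier with an exponential envelope and then make it periodic.

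*i) A concentrated polynomial.* The function $\varphi(t)=\sin^4(\sqrt t)/t$ has a unique global maximizer $t_0$ on $(0,\infty)$, and $t_0>1$. Indeed, the only critical point of $\sin^2(s)/s$ in $(0,\pi)$ solves $\tan s=2s$ and lies in $(1,\pi/2)$. For $s\ge\pi$, this function is below its value at $\pi/2$.

Let $\gamma=\min\{\beta/4,(t_0-1)/2\}$. High powers of $\varphi$ concentrate at $t_0$, and $\varphi(t)\le1/t$. So we can fix an integer $m\ge3$ with

$$I=\int_0^\infty\varphi(t)^{2m}\,t\,\big(\gamma^2-(t-t_0)^2\big)\,dt>0.$$

Let $n=\lceil(2\alpha)^{-1/2}\rceil$, and define the polynomial

$$\varphi_n(w)=\frac{(1-T_n(1-2w))^2}{4n^2w}$$

of degree $2n-1$. For $w=\sin^2\vartheta$ it equals $\sin^4(n\vartheta)/(n^2w)$. Hence $0\le\varphi_n(w)\le\min\{1,1/(n^2w)\}$ on $[0,1]$, and $|\varphi_n|\le6^{2n}$ on $[-1,1]$.

*ii) The slopes and cliffs.* Put $\kappa=12mn$ and

$$g(x)=e^{\kappa x}\,\varphi_n(-\sin2x)^{2m}\,\sin x\,\big(\sin^2(x+t_0\alpha)-\sin^2(\gamma\alpha)\big),\qquad F(x)=\int_{-\infty}^xg.$$

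Then $F(x)=e^{\kappa x}P(x)$, where $P$ is a trigonometric polynomial of degree $O(mn)$ with $P(x+\pi)=-P(x)$.

Substitute $x=-\alpha t$ on $[-\pi/4,0]$. As $S\to\infty$, we have $\kappa\alpha\to0$ and $\varphi_n(\sin2\alpha t)\to\varphi(t)$. Also $\varphi_n(\sin2\alpha t)\le\min\{1,\pi/(2t)\}$ on this range. Dominated convergence gives $\alpha^{-4}\int_{-\pi/4}^0g\to I$. On $[-\pi,-\pi/4]$ we have $|g|\le(6^4e^{-3\pi})^{mn}=o(\alpha^4)$. Therefore, for large $S$,

$$(1+e^{-\kappa\pi})F(0)=\int_{-\pi}^0g>0.$$

*iii) The attack.* On $(-\pi,0)$ we have $g\le0$, except on the cliff $W=\{x:|x+t_0\alpha|<\gamma\alpha\}$. Since $t_0-\gamma>1$, the minimum of $F$ on $[-\alpha,\alpha]$ is at $0$. So $F>0$ on $[-\alpha,\alpha]$, and $F<0$ on $[-\pi-\alpha,-\pi+\alpha]$.

Suppose that $x\in(-\pi,0)$ and that $x+\alpha\mathbb Z$ avoids $W$ and the zeros of $g$. This holds for a fraction $1-2\gamma$ of the interval. Descent then moves right and ends within $\alpha$ of $0$. Ascent moves left and ends within $\alpha$ of $-\pi$. Both labels are classified correctly. Since $F(x+\pi)=-e^{\kappa\pi}F(x)$, the same holds for all translates of these $x$ by $\pi\mathbb Z$. Call this set of inputs $\mathcal G$.

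*iv) A periodic envelope.* Fix $S$ and let $Q$ be a large integer. Extend $e^{\kappa Qs}$ periodically from $[0,2\pi)$, and let $H$ be its convolution with $V_\ell$. Then $H\ge1$ and

$$H'=\kappa QH-(e^{2\pi\kappa Q}-1)V_\ell.$$

For $\ell=\lceil C_\beta\kappa Q\rceil$, the last term is at most 1 in absolute value on $[\gamma,2\pi-\gamma]$. Define $f(x)=H(x/Q)P(x)$. It has period $2\pi Q$, and its frequencies are at most $C_\beta\sqrt S$. It has the sign of $P$, so it takes both signs in every $\epsilon$-ball. On $[\gamma Q,(2\pi-\gamma)Q]$,

$$\big|f'(x)/H(x/Q)-e^{-\kappa x}g(x)\big|\le\|P\|_\infty/Q.$$

Let $\mu(x)$ be the minimum of $|e^{-\kappa z}g(z)|$ over $z=x+j\alpha$, $|j|\le S$. This function is $\pi$-periodic, independent of $Q$, and positive on $\mathcal G$. If $x\in\mathcal G$, $\mu(x)>\|P\|_\infty/Q$, and $[x-\pi,x+\pi]$ lies in the interval above, then the attacks on $f$ and $F$ coincide. Hence

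$$\liminf_{Q\to\infty}\mathrm{RL}(f)\ge(1-2\gamma)(1-\gamma/\pi)>1-\beta.\qquad\square$$

### Proof of Thm 5.1

We use the first two coordinates $(u,v)$. The others have zero gradient and do not move. Fix $\gamma=\beta/20$, a period $L\in2\pi\mathbb N$ with $L\ge100/\beta$, and an integer $Q\ge10/\beta$. By rescaling, take $\epsilon=QL$, so that $\alpha=QL/S$. Implied constants depend only on $\beta$, and $S$ is large.

**The components.** Choose an $L$-periodic trigonometric polynomial $h$ with

$$h\ge3,\qquad h'\le-1\text{ on }[-2,2],\qquad h'\ge1\text{ on }[3,L-3].$$

Put $T=\max h+8$ and $J_i=[i+\gamma,i+1-\gamma]$. Choose polynomials $p_1,p_2$ satisfying the following conditions.

| | $J_{-1}$ | $J_0$ | $J_1$ | $J_2$ |
|---|---|---|---|---|
| $p_1$ | $\ge0$ | $\ge0$ | $\le-T$ | $\le-T$ |
| $p_1'$ | $\ge1$ | in $[-2,-1]$ | $\ge1$ | $\le-1$ |
| $p_2$ | in $[0,5]$ | in $[0,5]$ | in $[0,5]$ | in $[0,5]$ |
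| $p_2'$ | $\ge3$ | $\ge3$ | $\ge3$ | $\le-3$ |

The $J_i$ are disjoint and shorter than 1, so smooth functions satisfy all these conditions strictly. Weierstrass approximation in $C^1$ then provides $h,p_1,p_2$, independently of $S$. Let $\ell\geq1$ bound the degrees of $p_1,p_2$. The functions $p_j(\sin v/\alpha)$ and their $v$-derivatives are $O(\alpha^{-\ell})$.

Let $k(u)=\frac{2\pi}LV_n(2\pi u/L)$. For a suitable $n=O(\log S)$, we have $k\le\alpha^{\ell+3}$ at distance at least 1 from $L\mathbb Z$. With $a_1=L-9$ and $a_2=L-6$, define

$$M_j(u)=\int_{a_j}^Lk(u-w)\,dw\in[0,1],\qquad\text{so that}\qquad M_j'(u)=k(u-a_j)-k(u).$$

For $u\in[1,L-1]$, the following hold up to errors $O(\alpha^{\ell+3})$:

- $M_j'\ge0$;
- $M_j=M_j'=0$ if $u\le a_j-1$;
- $M_j=1$ and $M_j'=0$ if $u\ge a_j+1$.

Define $f$ by Eq. (4). These errors contribute $O(\alpha^3)$ to $f$ and $\nabla f$. Both the frequencies and the number of terms of $f$ are $O(\log S)$.

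**Good starts.** Reduce $u_0$ to $[0,L)$ and $v_0$ to $[-\pi,\pi)$. Call the start *good* if $u_0\in[3,L-15]$, $|v_0|\le\pi-\gamma$, and the fractional part of $v_0/\alpha$ lies in $[2\gamma,1-2\gamma]$.

We first ignore clipping, so $v$ stays in $v_0+\alpha\mathbb Z$. Say that $v$ is in *cell $i$* if $\lfloor v/\alpha\rfloor=i$. For $-1\le i\le2$, this implies $\sin v/\alpha=v/\alpha+O(\alpha^2)\in J_i$. For $u\in[1,L-10]$,

$$f=h(u)+\cos v+O(\alpha^3),\qquad\nabla f=(h'(u),-\sin v)+O(\alpha^3).\tag{6}$$

**Label $+1$ (descent).** By Eq. (6), $u$ decreases when $u\ge3$ and increases when $u\le2$. So it stays in $[1,L-10]$, where $f\ge1$. Also $|v|\le2\pi$ throughout, because descent points toward $0$ near $v=\pm3\pi/2$.

**Label $-1$ (ascent).** There are four stages.

*i) Capture.* While $u\le L-10$, Eq. (6) shows that $u$ increases and $v$ moves toward $0$, since $|\sin v|\ge\gamma\alpha$. After at most $\pi/\alpha$ steps, $v$ is in cell $-1$ or $0$, and $u\le L-15+\pi<L-10$.

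*ii) The first gate opens.* Let $3\le u\le L-7$, with $v$ in cell $-1$ or $0$. There $p_1\ge0$, so $\partial_uf\ge1-O(\alpha^3)>0$. Moreover,

$$\partial_vf=-\sin v+M_1p_1'\cos v/\alpha+O(\alpha^3).$$

Both main terms point toward $v=0$. Thus $v$ alternates between these two cells until $u$ passes $L-7$.

*iii) The second gate opens.* Let $u\in[L-8,L-1]$, with $v$ in one of the four cells. Then

$$\alpha\,\partial_vf=(p_1'+M_2p_2')\cos v+O(\alpha^2),\qquad\partial_uf=h'+M_2'p_2+O(\alpha^3).$$

The first expression is positive in cells $-1$ and $1$ and negative in cell $2$, so $v$ stays in the four cells. The second is positive for $u\le L-3$ and negative for $u\ge L-2$. Hence $u$ reaches $L-3$ and then remains in $[L-4,L-1]$.

*iv) The fall.* Now $M_2=1-o(1)$, so $\partial_vf$ is positive in cell $0$ as well. Within two steps, $v$ is in cell $1$ or $2$, and it alternates between them from then on. There,

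$$f\le\max h+1-T+5+O(\alpha^3)\le-1.$$

The four stages take at most $L/\alpha+3\le S$ steps. In particular $f$ takes both signs, and it does so in every $\epsilon$-ball because $\epsilon\ge L$.

**Probability.** In both settings $(u_0,v_0)$ is uniform modulo $L$; in (b) this is because $2\epsilon$ is a multiple of $L$. The start fails to be good with probability at most $18/L+5\gamma+O(\alpha)$.

Both trajectories stay within distance $L$ of the start in each coordinate. So in (b) they are unclipped unless one of the first two coordinates of $\delta_0$ exceeds $\epsilon-L$ in absolute value. This has probability at most $2/Q$. The total failure probability is below $\beta$ for large $S$. $\square$

### Proof of Thm 5.3

Assume that $f$ is nonconstant. Put $r=\sqrt d\,\epsilon$ and $q=S/\sqrt d$, and choose

$$(K,R)=\begin{cases}\big(\lfloor\tfrac15\log q\rfloor,\ 4r\big)&\text{if }q\ge e^5,\\ \big(1,\ 4e^5r/q\big)&\text{otherwise.}\end{cases}$$

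Let $\Lambda=4e^{2K}r/R$. In the first case $\Lambda\le q^{2/5}$, and in the second $\Lambda=e^{-3}q$. In both cases,

$$R\ge4r,\qquad\Lambda<q,\qquad2\Lambda^2<q,\qquad R/K\le Cr/\log(1+q).$$

The point $x_0$ is uniform modulo $L$. So the estimates of Lemma A.2 hold at $x_0$, except with probability $CBr/\log(1+q)$. Assume that they hold. Expanding $D^2f$ in its Taylor series, for $\|z-x_0\|\le r$ we get

$$\|D^2f(z)\|\le\sum_{k\ge1}\frac{N_{k+1}r^{k-1}}{(k-1)!}\le\frac{e^{2K}N_1}R\sum_{k\ge1}\frac k{4^{k-1}}\le\frac{\Lambda N_1}r.\tag{7}$$

Each PGD step has Euclidean length at most $r/S$, so the trajectory stays in this ball. We compare the first-order gain in $-yf$ with the Taylor remainders.

*Gain.* Every step, clipped or not, has a nonnegative first-order term. Let $m=\lfloor\sqrt d\,\Lambda\rfloor+1$, which is at most $S$ because $\Lambda<q$. For $s<m$, Eq. (7) gives

$$\|\nabla f(x_s)\|_1\ge N_1(1-s\Lambda/S)\ge N_1(1-\Lambda^2/q)\ge N_1/2.$$

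If the first $m$ steps are unclipped, the first-order terms add up to at least $m\alpha N_1/2$.

*Remainders.* By Eq. (7), the remainders of all $S$ steps add up to at most

$$\frac S2\cdot\frac{\Lambda N_1}r\cdot\frac{r^2}{S^2}=\frac{\sqrt d\,\Lambda\,\alpha N_1}2.$$

Since $m>\sqrt d\,\Lambda$, the attack increases $-yf$ for both labels. This proves the case $\sigma=0$.

For $\sigma=\epsilon$, clipping in the first $m$ steps requires $\|\delta_0\|_\infty>\epsilon-m\alpha$, which has probability at most $dm/S$. If $q\ge e^5$, this is at most $2d\Lambda/q\le2d/\sqrt q=2d^{5/4}/\sqrt S$. If $q<e^5$, the additional term exceeds 1 for $C=e^{5/2}$, and there is nothing to prove. $\square$
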